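\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}
\newtheorem{cexam}[lemma]{Counterexample}

\newcommand{\E}{\mathcal{E}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vac}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Polynomial-Time Decay of the Isotropic Heisenberg Chain\\ Under Zero-Temperature Noise on One End Qubit}
\author{Claude}
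\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactions can carry noise from one qubit to a whole chain, but general decay theorems say little about how long this takes in a large system. We study the isotropic spin-$1/2$ Heisenberg chain of $n$ qubits with Markovian noise of strength $\gamma$ on one end qubit. We assume that the noise has a unique fixed state and that this state is pure, as for amplitude damping with or without dephasing. First, we prove that every input, even one entangled with an auxiliary system, decays to the product fixed state on a timescale of order at most $(\gamma+1/\gamma)n^C$. The exponent $C$ is absolute, and we do not optimize it. Second, we show that time of order $(\gamma+1/\gamma)n^3$ is necessary, and that the time becomes exponential in $n$ for every anisotropy $|\Delta|>1$. The proof uses fusion of Lax operators and needs neither the Bethe equations nor the string hypothesis. Finally, we deduce that a quantum computer coupled only to the end qubit can apply any circuit to the chain with polynomial overhead.
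\end{abstract}

\section{Introduction}

When noise acts on a small part of an interacting system, the rest decays only because the Hamiltonian spreads that noise. LaRacuente \cite{LaR} studied this situation for quantum Markov semigroups (QMSs). He showed that complete modified logarithmic Sobolev inequalities then fail, that unital QMSs nonetheless decay exponentially at finite timescales, and that strong noise slows its own spread. He called the last effect \emph{self-restricting noise}. His main example is a spin chain with a single noisy end qubit, and he left decay under non-unital noise as an open problem. Gao and Guo \cite{GG} have since obtained strict entropy contraction at positive times for QMSs with a faithful invariant state.

These results say that decay happens. For the chain, they do not say whether it takes a time polynomial or exponential in the number $n$ of qubits. The natural argument moves inward from the noisy qubit and loses a factor at every site. For the isotropic Heisenberg chain with depolarizing noise on one end, Choe and Kang \cite{CK} recently proved a mixing time bound of $\exp(O(n\log n))$. Polynomial rates are known for quasi-free chains \cite{Prosen} and are seen numerically in interacting ones \cite{Znidaric}. For the XXZ chain with boundary loss, Bu\v{c}a, Booker, Medenjak and Jaksch \cite{Buca} used the Bethe ansatz to identify a transition to very slow decay in the easy-axis regime. A rigorous upper bound on the decay time must control every initial state, including bound states of macroscopically many excitations. We know of no published subexponential bound of this kind for the Heisenberg chain with one noisy qubit.

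We prove a polynomial bound when the noise is at zero temperature. Let $P_{j,j+1}$ swap neighboring qubits, let $\S$ be a Lindbladian on qubit $1$, and set
\begin{equation}\label{eq:model}
H=\sum_{j=1}^{n-1}(1-P_{j,j+1})=\frac12\sum_{j=1}^{n-1}(1-\vec\sigma_j\cdot\vec\sigma_{j+1}),\qquad
\L=i[H,\cdot]+\gamma\S,\qquad \Phi^t=e^{-t\L}.
\end{equation}

\begin{theorem}[Introduction Version of Theorem \ref{thm:decay}]\label{thm:introdecay}
There is an absolute constant $C$ with the following property. Suppose that $\S$, as a generator on one qubit, has a unique fixed state, and that this is a pure state $\ket\varphi$. Let $\E$ replace its input by $\ket{\varphi}^{\otimes n}$. Then there is $c_\S>0$, depending only on $\S$, such that for all $n\ge2$, $\gamma>0$ and $t\ge0$,
\[
\|\Phi^t-\E\|_\Diamond\le5\sqrt n\,\exp\Big(-\frac{c_\S\,t}{(\gamma+1/\gamma)\,n^{C}}\Big).
\]
\end{theorem}

The dependence on $\gamma$ is optimal, and a power of $n$ is unavoidable.

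\begin{prop}[Introduction Version of Proposition \ref{prop:converse}]\label{prop:introconverse}
Under the same assumptions, there is $c'_\S>0$ such that $\|\Phi^t-\E\|_\Diamond>1$ whenever $t\le c'_\S(\gamma+1/\gamma)n^3$.
\end{prop}

Self-restriction in this chain therefore extends the lifetime linearly in $\gamma$, up to factors polynomial in $n$. The isotropic chain is a borderline case, since the lifetime is exponential in $n$ for every anisotropy $|\Delta|>1$ (Counterexample \ref{cex:xxz}).

Theorem \ref{thm:introdecay} rests on a fact about the closed chain. An almost stationary state cannot keep its excitations away from the end qubit, however many excitations it has. Let $N_1$ project qubit $1$ onto $\ket1$.

\begin{theorem}[Introduction Version of Theorem \ref{thm:observe}]\label{thm:introobserve}
There is an absolute constant $C$ such that for all $n\ge2$, all $E\in\RR$, and every unit vector $\psi$ orthogonal to $\ket0^{\otimes n}$,
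\[
\|(H-E)\psi\|+\|N_1\psi\|\ge n^{-C}.
\]
\end{theorem}

To prove this, we send a probe of spin $m/2$ and rapidity $u$ through the chain and record its mean time delay $q_m(u)$. We then study
\[
\nu_m(u)=q_m(u+i/2)+q_m(u-i/2)-q_{m+1}(u)-q_{m-1}(u).
\]
A counting argument shows that every excited state has some $\nu_m(u)$ of at least inverse polynomial size. In contrast, an almost stationary state with empty ends cannot excite a probe, and this forces $\nu_m(u)$ to be small. Each $m$ is treated directly, so losses do not compound from site to site or from one $m$ to the next.

The algebraic tools are classical. They are Sutherland's identity \cite{Sutherland}, the fusion procedure of Kulish, Reshetikhin and Sklyanin \cite{KRS}, and a Yangian generator that commutes with $H$ up to boundary terms \cite{Bernard}. The combination $\nu_m$ comes from the string-charge duality of Ilievski, Quinn, De Nardis and Brockmann \cite{IQDB}, where it gives the thermodynamic density of bound states of $m$ excitations. Babbitt and Thomas \cite{BT} proved that the scattering states of such bound states are complete in the infinite chain. Our contribution is a set of finite-chain estimates that are uniform in the number of excitations. We derive the identities that we need, apart from the spin-$1/2$ Yang--Baxter equation.

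Section \ref{sec:examples} applies the result to quantum control. Noise with a general mixed fixed state, such as depolarizing noise, is not covered.

\section{Background and Notations}\label{sec:background}

On qubit $j$, let $a_j=\ket0\!\bra1$ and $N_j=a_j^\dagger a_j$. Let $N=\sum_jN_j$ and $\ket\vac=\ket0^{\otimes n}$. We call a qubit in state $\ket0$ empty. The symbol $\|\cdot\|$ denotes the vector or operator norm. The letter $C$ denotes an absolute constant that may change from line to line. Since $n\ge2$, absolute prefactors can be absorbed into $n^C$.

\subsection{Noise with a Pure Fixed State}

We take the noise in the form
\begin{equation}\label{eq:noise}
\S(\rho)=i[hN_1,\rho]+\sum_k\Big(\frac12\{J_k^\dagger J_k,\rho\}-J_k\rho J_k^\dagger\Big),\qquad J_k=v_ka_1+w_kN_1,
\end{equation}
with $h\in\RR$ and $\Gamma_1:=\sum_k|v_k|^2>0$. This covers every $\S$ in Theorem \ref{thm:introdecay}. Indeed, $H$ commutes with global rotations, so we may take $\ket\varphi=\ket0$. The condition $\bra1\S(\ket0\!\bra0)\ket1=0$ makes $\ket0$ an eigenvector of every jump operator. Subtracting the eigenvalues changes only the Hamiltonian part, which must then commute with $\ket0\!\bra0$. If $\Gamma_1$ were zero, then $\ket1$ would also be fixed.

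Let $\Gamma=\sum_k(|v_k|^2+|w_k|^2)$, $\zeta=\Gamma/2+ih$, and
\[
G=iH+\gamma\zeta N_1 .
\]
The contraction $e^{-tG}$ describes evolution without jumps and commutes with $N$. Expanding $\Phi^t$ in the number of jumps gives, for every density $\rho$,
\begin{equation}\label{eq:nojump}
\Phi^t(\rho)\ge e^{-tG}\rho\, e^{-tG^\dagger}.
\end{equation}

Relative entropy to a pure fixed state is infinite for every other state, so we measure decay in the diamond norm. Like complete entropy inequalities, this norm allows an arbitrary auxiliary system. With $\E(\rho)=\tr(\rho)\ket\vac\!\bra\vac$, let $\tmix(\delta)=\inf\{t:\|\Phi^t-\E\|_\Diamond\le\delta\}$.

\subsection{Probes and Lax Operators}

A \emph{probe} is the space $V_m$ of homogeneous polynomials of degree $m$ in $x_0,x_1$, with the Fock inner product, for which $x_b^\dagger=\partial_{x_b}$. It has the orthonormal basis $\ket k\propto x_0^{m-k}x_1^k$, where $0\le k\le m$. On $V_m\otimes\CC^2$ define
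\[
F=\sum_{b,c\in\{0,1\}}x_b\partial_{x_c}\otimes\ket c\!\bra b .
\]
This operator commutes with joint rotations and is the swap when $m=1$. It equals $m$ on $\ket0\ket0$ and on $\ket m\ket1$. For $1\le k\le m$, it acts on the pair $\ket k\ket0$, $\ket{k-1}\ket1$ by
\[
\begin{pmatrix}m-k&\sqrt{k(m+1-k)}\\ \sqrt{k(m+1-k)}&k-1\end{pmatrix},
\]
which has eigenvalues $m$ and $-1$. Hence $\Pi=(m-F)/(m+1)$ is an orthogonal projection, and its expectation in $\ket k\ket0$ is $k/(m+1)$. With $\mu=(m+1)/2$, the Lax operator is
\begin{equation}\label{eq:lax}
L(z)=\frac{z+i\big(F-\frac{m-1}2\big)}{z+i\mu}=1-\Pi+\frac{z-i\mu}{z+i\mu}\,\Pi .
\end{equation}
It fixes $\ket0\ket0$ and satisfies
\begin{equation}\label{eq:laxprops}
L(z)^{-1}=L(\bar z)^\dagger,\qquad L'(z)=ig_m(z)\,\Pi L(z),\qquad g_m(z):=\frac{m+1}{z^2+\mu^2}.
\end{equation}
For real $u$ and $m\ge1$, the operator $L(u)$ is unitary, $\|L(u\pm i/2)\|\le3$, and $0<g_m(u)\le2$. Also $\int_\RR g_m=2\pi$.

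A subscript $j$ on $F$, $\Pi$ or $L$ names the qubit. Define
\[
T_m(z)=L_n(z)\cdots L_1(z),\qquad A_m(z)=\bra0T_m(z)\ket0 ,
\]
so that $A_m(z)$ acts on the chain alone. Note that $T_0=A_0=1$. We write $T_{<j}=L_{j-1}\cdots L_1$, and $\partial_j$ differentiates only the factors acting on qubit $j$.

\begin{lemma}[Sutherland's identity]\label{lem:suth}
$[H,T_m]=i(\partial_n-\partial_1)T_m$. Equivalently, $(H+g_m\Pi_n)T_m=T_m(H+g_m\Pi_1)$.
\end{lemma}
\begin{proof}
We have $[F_1,F_2]=(F_2-F_1)P_{1,2}$. Both sides are linear in the $\mathfrak{gl}_2$ generators $x_b\partial_{x_c}$, so it suffices to check $m=1$, where this is an identity between permutations. Since $L'=(1-L)/(z+i\mu)$,
\[
[P_{1,2},L_2L_1]=[L_1,L_2]P_{1,2}=\frac{F_1-F_2}{(z+i\mu)^2}=i(L_2L_1'-L_2'L_1).
\]
The sum over bonds telescopes. Equation \eqref{eq:laxprops} gives the second form.
\end{proof}

\section{Main Results and Proofs}\label{sec:theory}

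Fix $E\in\RR$. For a vector $\psi$ on the chain, let
\[
\eps(\psi)=\|(H-E)\psi\|+\|N_1\psi\|+\|N_n\psi\|.
\]
Although qubit $n$ is noiseless, the last term is controlled by the other two.

\begin{lemma}\label{lem:farend}
For every unit vector $\psi$, $\|N_n\psi\|^2\le\|N_1\psi\|^2+n^2\|(H-E)\psi\|$.
\end{lemma}
\begin{proof}
Let $Y_{jk}=a_j^\dagger a_k-a_k^\dagger a_j$ and $Y=\sum_{j<k}Y_{jk}$, so that $\|Y\|\le n^2/2$. Conjugation by $P_{j,j+1}$ changes the sign of $Y_{j,j+1}$ and permutes the other terms. Hence
\[
[P_{j,j+1},Y]=-2Y_{j,j+1}P_{j,j+1}=-2(N_j-N_{j+1}).
\]
Summing gives $[H-E,Y]=2(N_1-N_n)$. Take the expectation in $\psi$.
\end{proof}

We will need Lax operators at $u\pm i/2$, where they are not unitary and a product of $n$ of them can be exponentially large. A pair of probes avoids this growth. Write the second probe in variables $y_0,y_1$, label the probes by superscripts $x$ and $y$, and let $\ket{00}$ be the state with both probes in $\ket0$. For $m\ge1$ and real $u$, define
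\[
\TT^\mp(u)=T^y_m(u\pm i/2)\,T^x_m(u\mp i/2),\qquad \TT^0(u)=T^y_{m-1}(u)\,T^x_{m+1}(u).
\]
Each is an ordered product of factors $\LL^\mp_j$ or $\LL^0_j$, which act on the two probes and qubit $j$. For an interval $I$, we write $\TT_I$ for the product over $j\in I$. By \eqref{eq:laxprops}, $\TT_I^0$ is unitary, and
\begin{equation}\label{eq:dual}
\TT_I^+=\big((\TT_I^-)^\dagger\big)^{-1}.
\end{equation}

\begin{lemma}[Fusion]\label{lem:fusion}
Let $\DD=\sum_bx_b\partial_{y_b}$, as a map from $V_m\otimes V_m$ to $V_{m+1}\otimes V_{m-1}$. Its kernel is spanned by a unit vector $\omega$, and its other singular values lie in $[1,2(m+1)]$. Both $\DD$ and $\DD^\dagger$ send $\ket{00}$ to $\sqrt{m(m+1)}\ket{00}$. For every $v\in\CC^2$,
\[
\DD\,\LL^-=\LL^0\,\DD,\qquad \LL^-(\omega\otimes v)=\kappa(u)\,\omega\otimes v,\qquad\kappa(u):=\frac{u-im/2}{u+im/2}.
\]
\end{lemma}
\begin{proof}
The upper bound on $\|\DD\|$ and the action on $\ket{00}$ are immediate. Since $[\DD,\DD^\dagger]=\deg_x-\deg_y$, we have $\DD\DD^\dagger\ge2$ on $V_{m+1}\otimes V_{m-1}$. This gives the lower bound. It also shows that $\DD$ is onto, so its kernel has dimension $(m+1)^2-m(m+2)=1$.

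Let $\alpha=-iu-m/2$. By \eqref{eq:lax}, $\LL^-$ and $\LL^0$ are the restrictions to bidegrees $(m,m)$ and $(m+1,m-1)$ of the same operator,
\[
\frac{X}{(m+\alpha)(m+\alpha+1)},\qquad X=(F^y+\alpha+1)(F^x+\alpha).
\]
Let $Z=\sum_{b,c}x_b\partial_{y_c}\otimes\ket c\!\bra b$. Direct multiplication gives
\[
[\DD,F^x]=-Z,\qquad[\DD,F^y]=Z,\qquad ZF^x=Z\deg_x,\qquad F^yZ=\deg_yZ .
\]
On bidegree $(m,m)$, therefore,
\[
[\DD,X]=Z(F^x+\alpha)-(F^y+\alpha+1)Z=(m+\alpha)Z-(m+\alpha)Z=0 .
\]
This proves the first identity and shows that $X$ preserves $\omega\otimes\CC^2$. The vector $\omega$ is rotation invariant, so $X$ acts on this subspace as a scalar. Tracing over the qubit gives $\tr F^x=\tr F^y=m$ and $\tr(F^yF^x)=\DD^\dagger\DD-m$. The scalar is thus
\[
\alpha(\alpha+1)+\frac m2(2\alpha+1)-\frac m2=\alpha(m+\alpha+1),
\]
and $\kappa=\alpha/(m+\alpha)$.
\end{proof}

\begin{lemma}\label{lem:bounds}
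For every interval $I$ and real $u$, the operators $\TT^\pm_I(u)$ and their inverses have norm at most $Cmn$. The operators $A_m(z)$, for all $m$ and $z$, commute with each other, and
\begin{equation}\label{eq:tsystem}
A_m(z+i/2)A_m(z-i/2)=A_{m-1}(z)A_{m+1}(z).
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ project onto $\omega^\perp$. Since $\DD\TT_I^-=\TT_I^0\DD$ and $\TT^0_I$ is unitary, $\|Q\TT_I^-\|\le2(m+1)$. If $j$ is the qubit following $I$, then
\[
\bra\omega\LL_j^-\TT_I^-=\kappa\bra\omega\TT_I^-+\bra\omega\LL_j^-Q\TT_I^- .
\]
As $|\kappa|=1$ and $\|\LL^-\|\le9$, the norm of $\bra\omega\TT^-_I$ grows by at most $18(m+1)$ per qubit. The same argument applies to the inverse factors, and \eqref{eq:dual} then covers $\TT^+_I$.

The $\ket{00}$ matrix element of $\DD\TT^-=\TT^0\DD$ is \eqref{eq:tsystem} for real $z$, and both sides are rational in $z$. For two probes with $m=1$, the Yang--Baxter equation \cite{KRS} gives
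\[
R\,T_1^x(z)T_1^y(w)=T_1^y(w)T_1^x(z)\,R,\qquad R=z-w+iP_{x,y}.
\]
Since $\ket{00}$ is a left and right eigenvector of $R$, the operators $A_1(z)$ commute. For large $z$, $A_{m-1}(z)$ is close to the identity, hence invertible. By \eqref{eq:tsystem} and induction, $A_{m+1}(z)$ lies in the unital algebra generated by the values of $A_1$. Rationality extends this to all $z$.
\end{proof}

\subsection{Time Delays in an Excited State}

For a unit vector $\psi$, let $\Psi_0=\ket0\otimes\psi\in V_m\otimes(\CC^2)^{\otimes n}$ and define
\begin{equation}\label{eq:delay}
q_m(z)=-i\langle\Psi_0,T_m(z)^{-1}T_m'(z)\Psi_0\rangle
=g_m(z)\sum_{j=1}^n\langle\Psi_0,T_{<j}^{-1}\Pi_jT_{<j}\Psi_0\rangle .
\end{equation}
Then $q_0=0$, and $0\le q_m(u)\le ng_m(u)$ for real $u$. For $m\ge1$, let
\[
\nu_m(u)=q_m(u+i/2)+q_m(u-i/2)-q_{m+1}(u)-q_{m-1}(u).
\]

\begin{lemma}\label{lem:large}
There is an absolute constant $C_1\ge1$ such that the following holds with $\Lambda=n^{C_1}$. For every unit vector $\psi\perp\ket\vac$, there are $1\le m\le\Lambda$ and real $u$ with $\Lambda^{-1}\le|u|\le\Lambda$ such that $|\nu_m(u)|\ge\Lambda^{-2}$.
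\end{lemma}
\begin{proof}
Let $W_m=\frac1{2\pi}\int_\RR q_m$, so that $W_0=0$ and $0\le W_m\le n$.

We first bound $W_1$ from below. Take $m=1$ and real $u$, and let $s_j=\|\Pi_jT_{<j}\Psi_0\|$. By \eqref{eq:lax}, $\|T_{<j+1}\Psi_0-T_{<j}\Psi_0\|\le2s_j$. Hence $\|\Pi_j\Psi_0\|\le2\sum_ls_l$ for every $j$. On the other hand, $\|\Pi_j\Psi_0\|^2=\frac12\|N_j\psi\|^2$, and this is at least $1/(2n)$ for some $j$ because $\psi\perp\ket\vac$. The Cauchy--Schwarz inequality gives $\sum_ls_l^2\ge1/(8n^2)$. Therefore $W_1\ge1/(8n^2)$.

The function $q_m$ is rational, is $O(|z|^{-2})$ at infinity, and has poles only at $\pm i(m+1)/2$. For $m\ge1$ we may thus shift the contour by $\pm i/2$, obtaining
\[
d_m:=\frac1{2\pi}\int_\RR\nu_m=2W_m-W_{m+1}-W_{m-1}.
\]
It follows that $W_{m+1}-W_m=W_1-\sum_{k\le m}d_k$. Let $m_0=32n^3$. If $d_k\le1/(16n^2m_0)$ for all $k\le m_0$, then $W_{m_0}\ge m_0/(16n^2)=2n$, which is impossible. So for some $m\le32n^3$,
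\begin{equation}\label{eq:mass}
\int_\RR|\nu_m|\ge2^{-9}n^{-5}.
\end{equation}

It remains to locate this mass. The second probe's operator $T^y_{<j}$ commutes with $\Pi_j^x$. At $z=u\pm i/2$, the operator $T_{<j}^{-1}\Pi_jT_{<j}$ therefore equals $(\TT^\pm_{<j})^{-1}\Pi^x_j\TT^\pm_{<j}$. Lemma \ref{lem:bounds} and \eqref{eq:delay} now give
\[
|\nu_m(u)|\le\frac{Cm^3n^3}{1+u^2}\qquad(u\in\RR).
\]
If $|\nu_m|<\Lambda^{-2}$ throughout $\Lambda^{-1}\le|u|\le\Lambda$, then $\int_\RR|\nu_m|\le Cm^3n^3/\Lambda$. For large enough $C_1$, this contradicts \eqref{eq:mass}.
\end{proof}

\subsection{Time Delays in an Almost Stationary State}

Keep $\Lambda=n^{C_1}$. In this subsection, $O_\Lambda(s)$ denotes a number or vector of norm at most $\Lambda^Cs$, with $C$ absolute. The first lemma says that if $\eps(\psi)$ is small, then a probe leaves the chain almost unexcited, and the state it leaves behind has the same property.

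\begin{lemma}\label{lem:probe}
Let $0\le m\le2\Lambda$, and let $u$ be real with $\Lambda^{-1}\le|u|\le2\Lambda$. For every vector $\psi$,
\[
T_m(u)(\ket0\otimes\psi)=\ket0\otimes A_m(u)\psi+O_\Lambda(\eps(\psi)),\qquad \eps(A_m(u)\psi)=O_\Lambda(\eps(\psi)).
\]
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Write $\eps=\eps(\psi)$, $g=g_m(u)$ and $\Psi=T_m(u)(\ket0\otimes\psi)$. Since $\Pi\ket0\ket0=0$, Lemma \ref{lem:suth} gives
\begin{equation}\label{eq:residual}
\|(H+g\Pi_n-E)\Psi\|=\|(H+g\Pi_1-E)(\ket0\otimes\psi)\|\le2\eps .
\end{equation}
Decompose the state before the last step as $T_{<n}(\ket0\otimes\psi)=\Xi_0+\Xi_1+\Xi_2$. In $\Xi_0$, qubit $n$ is empty and the probe is in $\ket0$. In $\Xi_1$, qubit $n$ is empty and the probe is orthogonal to $\ket0$. In $\Xi_2$, qubit $n$ is excited. Then $\|\Xi_2\|=\|N_n\psi\|\le\eps$, and
\[
\Psi=\Xi_0+L_n(\Xi_1+\Xi_2).
\]
We must bound $s=\|\Xi_1\|$.

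Let $K=\sum_kk\ket k\!\bra k$ act on the probe. It commutes with $H$, and $\|K\Psi\|\le m(s+\eps)$. By \eqref{eq:residual},
\begin{equation}\label{eq:virial}
g\,|\langle\Psi,[\Pi_n,K]\Psi\rangle|\le4m\eps(s+\eps).
\end{equation}
Since $\Pi_n$ commutes with $K+N_n$, we have $[\Pi_n,K]=[\Pi_n,1-N_n]$. The operator $M=L_n^\dagger[\Pi_n,K]L_n$ thus has norm at most $1$ and commutes with $K+N_n$. It is anti-Hermitian and annihilates $\Xi_0$.

We compute its diagonal entries. Let $v=\ket k\ket0$, $p=k/(m+1)$ and $\beta=(u-i\mu)/(u+i\mu)$. On the sector $K+N_n=k$ we have $1-N_n=\ket v\!\bra v$. Moreover, $\langle v,Lv\rangle=1-p+\beta p$ and $\langle v,\Pi Lv\rangle=\beta p$. Hence
\[
\langle v,Mv\rangle=p(1-p)(\bar\beta-\beta)=2igu\,p(1-p).
\]
The sign is the same for all $1\le k\le m$, and $p(1-p)\ge m/(m+1)^2$ in this range. Distinct values of $k$ do not mix, so
\[
|\langle\Xi_1,M\Xi_1\rangle|\ge\frac{2g|u|m}{(m+1)^2}\,s^2 .
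\]
The terms of $\langle\Psi,[\Pi_n,K]\Psi\rangle$ that involve $\Xi_2$ total at most $2s\eps+\eps^2$. Inserting both bounds in \eqref{eq:virial} and using $g\le2$ yields
\[
s^2\le\frac{4(u^2+\mu^2)^2}{|u|}\,\eps(s+\eps).
\]
Thus $s=O_\Lambda(\eps)$ and $\Psi=\Xi_0+O_\Lambda(\eps)$, which proves the first claim.

It also shows that $N_n\Psi$ and $\Pi_n\Psi$ are $O_\Lambda(\eps)$. By \eqref{eq:residual}, so is $(H-E)\Psi$. Finally, $\|N_1\Psi\|=\|N_1L_1(\ket0\otimes\psi)\|\le\|N_1\psi\|$. Projecting the probe onto $\ket0$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:pairs}
Let $1\le m\le\Lambda$, and let $u$ be real with $\Lambda^{-1}\le|u|\le\Lambda$. Let $\psi$ be a unit vector with $\eps(\psi)\le\eps$ for some $\eps\in(0,1]$, and set $\phi=A_{m-1}(u)A_{m+1}(u)\psi$. Then each of the four operators
\[
\TT^0(u),\qquad T^y_{m+1}(u)T^x_{m-1}(u),\qquad\TT^+(u),\qquad\TT^-(u)
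\]
sends $\Omega=\ket{00}\otimes\psi$ to $\ket{00}\otimes\phi+O_\Lambda(\eps^{1/4})$.
\end{lemma}
\begin{proof}
For the first two operators, apply Lemma \ref{lem:probe} twice and use commutativity of the $A_m$. The error is $O_\Lambda(\eps)$, and also $\eps(\phi)=O_\Lambda(\eps)$.

Lemma \ref{lem:fusion} and \eqref{eq:dual} imply $\TT^+\DD^\dagger=\DD^\dagger\TT^0$. Applying this to $\ket{00}\otimes\psi$ settles the third operator.

For the fourth, $\DD\TT^-=\TT^0\DD$ determines the component orthogonal to $\omega$. Since $\ket{00}$ lies in the range of $\DD^\dagger$, it is orthogonal to $\omega$, and
\begin{equation}\label{eq:chi}
\TT^-\Omega=\ket{00}\otimes\phi+\omega\otimes\chi(u)+O_\Lambda(\eps),\qquad\chi(u):=\bra\omega\TT^-(u)\Omega .
\end{equation}
We show that $\chi(u)$ is an approximate eigenvector of $H$ whose eigenvalue varies with $u$. Lemma \ref{lem:suth} and the product rule give
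\[
[H,\TT^-]=i(\LL_n^-)'(\LL_n^-)^{-1}\TT^--i\,\TT^-(\LL_1^-)^{-1}(\LL_1^-)' .
\]
The operator $\LL^-$ fixes $\ket{00}\ket0$ for all $u$, so its derivative annihilates that vector. The last term is therefore $O_\Lambda(\eps)$ on $\Omega$. Likewise, $(\LL_n^-)'(\LL_n^-)^{-1}$ is $O_\Lambda(\eps)$ on $\ket{00}\otimes\phi$. On $\omega\otimes\chi(u)$ it acts as $\kappa'/\kappa=ie(u)$, where $e(u)=m/(u^2+m^2/4)$. Applying the commutator identity to $\Omega$, inserting \eqref{eq:chi} on the right, and projecting onto $\omega$ gives
\begin{equation}\label{eq:chieq}
(H-E+e(u))\chi(u)=O_\Lambda(\eps).
\end{equation}

The same argument applies at $u'=u+\operatorname{sgn}(u)\sqrt\eps$, since $|u'|\le2\Lambda$. We have $|e(u)-e(u')|\ge\Lambda^{-C}\sqrt\eps$. By Lemma \ref{lem:bounds} and the product rule, $\chi$ and its derivative are $O_\Lambda(1)$ on the real line. As $H$ is self-adjoint, \eqref{eq:chieq} at $u$ and $u'$ implies
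\[
(e(u)-e(u'))\langle\chi(u'),\chi(u)\rangle=O_\Lambda(\eps).
\]
So $\langle\chi(u'),\chi(u)\rangle=O_\Lambda(\sqrt\eps)$, while $\chi(u)-\chi(u')=O_\Lambda(\sqrt\eps)$. Hence $\|\chi(u)\|^2=O_\Lambda(\sqrt\eps)$, and \eqref{eq:chi} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
Under the assumptions of Lemma \ref{lem:pairs}, $\nu_m(u)=O_\Lambda(\eps^{1/4})$.
\end{lemma}
\begin{proof}
Let $\TT=T^y_l(w)T^x_k(z)$ be any of the four operators in Lemma \ref{lem:pairs}. The second probe cancels in $\TT^{-1}\partial_z\TT$, so
\[
q_k(z)=-i\big\langle(\TT^\dagger)^{-1}\Omega,\ \partial_z\TT\,\Omega\big\rangle .
\]
By unitarity or \eqref{eq:dual}, $(\TT^\dagger)^{-1}$ is again one of the four. By Lemma \ref{lem:bounds} and the product rule, $\|\partial_z\TT\|=O_\Lambda(1)$. Lemma \ref{lem:pairs} therefore gives
\[
q_k(z)=-i\big\langle\phi,A_l(w)A_k'(z)\psi\big\rangle+O_\Lambda(\eps^{1/4}).
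\]
The four choices of $\TT$ produce the four terms of $\nu_m(u)$. Since the $A_m$ commute,
\[
\nu_m(u)=-i\Big\langle\phi,\ \frac{d}{du}\big[A_m(u+i/2)A_m(u-i/2)-A_{m-1}(u)A_{m+1}(u)\big]\psi\Big\rangle+O_\Lambda(\eps^{1/4}).
\]
The expression in square brackets vanishes identically by \eqref{eq:tsystem}.
\end{proof}

\begin{theorem}[Technical Version of Theorem \ref{thm:introobserve}]\label{thm:observe}
There is an absolute constant $C_2$ such that for $H$ as in \eqref{eq:model}, all $n\ge2$, all $E\in\RR$ and every $\psi\perp\ket\vac$,
\[
\|\psi\|\le n^{C_2}\big(\|(H-E)\psi\|+\|N_1\psi\|\big).
\]
\end{theorem}
\begin{proof}
Let $\|\psi\|=1$, and take $m$ and $u$ from Lemma \ref{lem:large}. Lemma \ref{lem:small} shows that $\Lambda^{-2}\le\Lambda^C\eps^{1/4}$ for every $\eps\in(0,1]$ with $\eps\ge\eps(\psi)$. Hence $\eps(\psi)\ge n^{-C}$. Let $r=\|(H-E)\psi\|+\|N_1\psi\|$. If $r\le1$, then Lemma \ref{lem:farend} gives $\eps(\psi)\le2n\sqrt r$. So $r\ge n^{-C_2}$ for an absolute $C_2$.
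\end{proof}

\subsection{Decay and Self-Restriction}

\begin{theorem}[Technical Version of Theorem \ref{thm:introdecay}]\label{thm:decay}
Let $\S$ be as in \eqref{eq:noise}, with $\Gamma_1>0$. There is $c>0$, depending only on $\Gamma_1$, $\Gamma$ and $h$, such that the following holds with
\[
\lambda=\frac{c}{(\gamma+1/\gamma)\,n^{2C_2+1}} .
\]
For all $n\ge2$, $\gamma>0$, $t\ge0$ and every density $\rho$,
\[
\tr(N\Phi^t(\rho))\le2n\,e^{-\lambda t},\qquad\|\Phi^t-\E\|_\Diamond\le5\sqrt n\,e^{-\lambda t/2}.
\]
The same holds with $-H$ in place of $H$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:observe} does not depend on the sign of $H$, and neither does what follows. Let $\psi\perp\ket\vac$ be a unit vector and $s=\|(G-iE)\psi\|$. The real part of $\langle\psi,(G-iE)\psi\rangle$ gives $\gamma\Gamma\|N_1\psi\|^2\le2s$. Also $\|(H-E)\psi\|\le s+\gamma|\zeta|\,\|N_1\psi\|$. By Theorem \ref{thm:observe},
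\[
n^{-C_2}\le s+(1+\gamma|\zeta|)\sqrt{2s/(\gamma\Gamma)} .
\]
Hence $s\ge\eta:=c_0\,n^{-2C_2}/(\gamma+1/\gamma)$ for all real $E$, where $c_0>0$ depends only on $\zeta$.

We turn this into decay by a standard time cutoff (compare \cite{BZ}). Let $\tau=2\pi/\eta$, and let $f(t)=\sin(\pi t/\tau)e^{-tG}\psi$ on $[0,\tau]$, extended by zero. This function takes values orthogonal to $\ket\vac$, and on $[0,\tau]$,
\[
(\partial_t+G)f=(\pi/\tau)\cos(\pi t/\tau)e^{-tG}\psi .
\]
Plancherel's theorem in $t$ gives $\eta\|f\|_{L^2}\le\|(\partial_t+G)f\|_{L^2}$. Since $\|e^{-tG}\psi\|$ is non-increasing, we obtain $\eta\|e^{-\tau G}\psi\|\le\pi/\tau$. That is, $\|e^{-\tau G}\psi\|\le1/2$.

Now let $\rho_t=\Phi^t(\rho)$ and $\rho^0_t=e^{-tG}\rho\,e^{-tG^\dagger}$. From \eqref{eq:noise},
\[
\frac d{dt}\tr(N\rho_t)=-\gamma\Gamma_1\tr(N_1\rho_t),\qquad\frac d{dt}\tr\rho^0_t=-\gamma\Gamma\tr(N_1\rho^0_t).
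\]
Together with \eqref{eq:nojump}, these give
\[
\tr(N\rho)-\tr(N\rho_\tau)\ge\frac{\Gamma_1}\Gamma(1-\tr\rho^0_\tau)\ge\theta\,(1-\bra\vac\rho\ket\vac)\ge\frac\theta n\tr(N\rho),\qquad\theta:=\frac{3\Gamma_1}{4\Gamma}.
\]
Iteration yields $\tr(N\rho_t)\le n(1-\theta/n)^{\lfloor t/\tau\rfloor}\le2ne^{-\lambda t}$, with $\lambda=\theta/(n\tau)$.

Finally, include an auxiliary system $B$. The chain is found outside $\ket\vac$ with probability $p\le\tr(N\rho_t)$. By the gentle measurement lemma \cite{Wilde}, the joint output is within $2\sqrt p+p\le3\sqrt p$ of $\ket\vac\!\bra\vac\otimes\rho^B$ in trace norm.
\end{proof}

\begin{rem}
The theorem also gives decay of a relative entropy, the mutual information between the chain $A$ and any auxiliary system $B$. Let $h_2$ be the binary entropy and $S$ the von Neumann entropy in bits. Subadditivity and concavity give $I(A:B)\le2S(A)\le2n\,h_2(2e^{-\lambda t})$ once $\lambda t\ge\ln4$.
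\end{rem}

For the converse, one excitation suffices. Let $\mathbf e_j=a_j^\dagger\ket\vac$.

\begin{lemma}\label{lem:trial}
Let $\psi$ be a unit vector in the span of the $\mathbf e_j$ with $(G-iE)\psi=b\,\mathbf e_1$, where $E\in\RR$ and $b\in\CC$. Then $\|\Phi^t-\E\|_\Diamond\ge9/8$ whenever $16|b|^2t\le\gamma\Gamma$. This holds for any Hamiltonian that commutes with $N$.
\end{lemma}
\begin{proof}
The vector $\xi=e^{-t(G-iE)}\psi-\psi$ obeys $\dot\xi=-(G-iE)\xi-b\,\mathbf e_1$. With $\xi_1=\langle\mathbf e_1,\xi\rangle$,
\[
\frac d{dt}\|\xi\|^2\le-\gamma\Gamma|\xi_1|^2+2|b||\xi_1|\le\frac{|b|^2}{\gamma\Gamma}.
\]
So $\|e^{-tG}\psi\|\ge3/4$ in the stated range. By \eqref{eq:nojump}, the output has weight at least $9/16$ outside $\ket\vac$.
\end{proof}

\begin{prop}[Technical Version of Proposition \ref{prop:introconverse}]\label{prop:converse}
In the setting of Theorem \ref{thm:decay}, $\|\Phi^t-\E\|_\Diamond\ge9/8$ whenever
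\[
t\le\frac{\Gamma n^3}{C}\max\Big\{\gamma,\frac1{\gamma|\zeta|^2}\Big\}.
\]
\end{prop}
\begin{proof}
On the span of the $\mathbf e_j$, $H$ is the Laplacian of a path. Its normalized eigenvector $\psi_j\propto\cos(\pi(1-1/n)(j-1/2))$ has $|\psi_1|^2=(2/n)\sin^2(\pi/2n)\le Cn^{-3}$. It satisfies Lemma \ref{lem:trial} with $b=\gamma\zeta\psi_1$, which gives the second term.

For the first term, take the unit vector $\psi_j\propto\sin(k(j-1))$, where $k=\pi/(2n-1)$, and let $E=2-2\cos k$. Then $\psi_1=0$ and $(H-E)\psi=-\psi_2\mathbf e_1$. Hence $|b|^2=|\psi_2|^2\le Cn^{-3}$.
\end{proof}

\section{Examples and Applications}\label{sec:examples}

\begin{exam}[Relaxation and Dephasing]
The usual zero-temperature model of a qubit has one jump operator proportional to $a_1$ and another proportional to $N_1$. Fix their ratio, with non-zero relaxation. For $\delta\le1$,
\[
c_1(\gamma+1/\gamma)\,n^3\le\tmix(\delta)\le c_2(\gamma+1/\gamma)\,n^C\ln(2/\delta),
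\]
where $c_1,c_2>0$ depend only on the noise model.

Polynomial mixing survives small perturbations. Let $t_*=\tmix(1/4)$, and let $\tilde\L$ be a Lindbladian with $\|\tilde\L-\L\|_\Diamond\le1/(4t_*)$. Duhamel's formula gives $\|e^{-t_*\tilde\L}-\E\|_\Diamond\le1/2$, so $e^{-t_*\tilde\L}$ at least halves the trace distance between any two states. This allows heating or integrability-breaking terms of sufficiently small inverse polynomial strength.
\end{exam}

\begin{cexam}[Easy-Axis Anisotropy]\label{cex:xxz}
Replace $H$ by
\[
H_\Delta=-\frac12\sum_{j=1}^{n-1}\big(\sigma_j^x\sigma_{j+1}^x+\sigma_j^y\sigma_{j+1}^y+\Delta(\sigma_j^z\sigma_{j+1}^z-1)\big),\qquad|\Delta|>1 .
\]
As is well known, an excitation can now bind to the far end. Take the unit vector $\psi_j\propto\Delta^j$ and $E=\Delta-1/\Delta$. Then $(H_\Delta-E)\psi=-E\psi_1\mathbf e_1$, with $|\psi_1|\le|\Delta|^{1-n}$. Lemma \ref{lem:trial} gives $\tmix(1)\ge c\,\Delta^{2n}$, where $c>0$ does not depend on $n$. This agrees with the slow easy-axis decay found in \cite{Buca}. Integrability alone therefore does not imply Theorem \ref{thm:introdecay}.
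\end{cexam}

Burgarth and Giovannetti \cite{BG} showed that a system which can be emptied through a small subsystem can also be controlled through it. The cost of their protocol depends on the emptying time. Theorem \ref{thm:decay} makes it efficient for the isotropic chain. By a \emph{controller} we mean a quantum computer that applies instantaneous two-qubit gates to its own freshly prepared qubits and to qubit $1$. Between gates, the chain evolves under $H$ without noise.

\begin{cor}[Efficient Control Through One Qubit]\label{cor:control}
Let $U$ be a circuit of $\ell$ two-qubit gates on the chain, and let $\delta\in(0,1)$. A controller can apply $U$ with diamond norm error at most $\delta$, using $\ell+\mathrm{poly}(n,1/\delta)$ gates and $\mathrm{poly}(n,1/\delta)$ qubits and time.
\end{cor}
\begin{proof}
Take $r$ empty memory qubits with lowering operators $b_l$, and form the ordered product
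\[
\mathsf W=\prod_{l=r}^1e^{-i\sqrt s\,(a_1b_l^\dagger+a_1^\dagger b_l)}e^{-isH}.
\]
Once its memory qubit is traced out, each factor is within $Cn^2s^2$ in diamond norm of $\Phi^s$ for unit-rate amplitude damping. By Theorem \ref{thm:decay}, we can choose $r$ and $1/s$ polynomial in $n$ and $1/\delta'$ so that
\[
\|\mathsf W(\psi\otimes\ket0^{\otimes r})-\ket\vac\otimes\mathsf V\psi\|\le\delta'\|\psi\|
\]
for all $\psi$, where $\mathsf V=\bra\vac\mathsf W\ket0^{\otimes r}$. The complex conjugates $\overline{\mathsf W}$ and $\overline{\mathsf V}$ obey the same bound.

The controller keeps another empty register $A'$ of $n$ qubits. It applies $\mathsf W$ to the chain and memory, then $\mathsf W^{-1}$ to $A'$ and memory. Up to error $2\delta'$, this moves the input into $A'$ and leaves the chain and memory empty. It applies $U$ to $A'$. It then applies $\overline{\mathsf W}$ to $A'$ and memory, and $\overline{\mathsf W}^{-1}$ to the chain and memory. This moves the result back, with a further error of $2\delta'$.

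All generators in $\mathsf W$ are real symmetric matrices. Hence $\overline{\mathsf W}^{-1}=\mathsf W^{\mathsf T}$ consists of the same factors in reverse order, and no backward evolution of the chain is needed. The operations on $A'$ are simulated by product formulas at polynomial cost \cite{Lloyd}. The error bounds hold in operator norm, so they also hold with an auxiliary system. Take $\delta'=\delta/16$.
\end{proof}

\section{Conclusions and Further Open Problems}

Zero-temperature noise on one end qubit erases the whole isotropic Heisenberg chain in polynomial time. Strong noise delays this by a factor linear in its strength, up to powers of $n$. The exponent produced by our proof is large, and we have not tried to reduce it. It would be interesting to know whether bound states of many excitations decay more slowly than the single excitation in Proposition \ref{prop:converse}.

We leave open the case of a mixed fixed state, including the depolarizing noise considered in \cite{LaR,CK}. Purity enters twice. It lets one expectation value certify that the far qubit is empty (Lemma \ref{lem:farend}), and it supplies a reference state in which all time delays vanish (Lemma \ref{lem:large}). The range $0<|\Delta|<1$ is also not treated here. There the allowed probes depend on arithmetic properties of $\Delta$, so the counting argument would have to change. For chains that are far from integrable, our method does not apply.

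\end{document}
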